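\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,xspace,thm-restate}
\usepackage[hmargin=2.5cm,vmargin=3.2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{question}[theorem]{Question}

\newcommand{\CI}{$\mathsf{CI}$\xspace}
\newcommand{\DT}{$\mathsf{DT}$\xspace}
\newcommand{\DTS}{\textsc{DTS}\xspace}
\newcommand{\DTD}{\textsc{DTD}\xspace}
\newcommand{\DTSO}{\textsc{DTSO}\xspace}
\newcommand{\DTDO}{\textsc{DTDO}\xspace}
\newcommand{\HS}{\textsc{Hitting Set}\xspace}
\newcommand{\dm}{\delta_{max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lab}{lab}
\DeclareMathOperator{\err}{err}
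\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\opt}{opt}

\begin{document}
\title{Learning Shallow Decision Trees with Many Outliers:\\ An Approximation Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In \textsc{DTDO}, we are given $n$ labeled examples and ask for a decision tree of depth at most $d$ that misclassifies at most $t$ of them. Gahlawat and Zehavi showed that the problem is W[1]-hard parameterized by $d+\dm$, where $\dm$ is the largest number of features in which a positive and a negative example differ, and that it is \textsc{FPT} once $t$ is also a parameter. We give a polynomial-time algorithm that needs none of these quantities to be small. On every Yes-instance, it finds a tree with at most $(1+\eps)t$ outliers and depth $\Oh(\min\{\dm,\log n\}\cdot d/\eps)$. For fixed $\eps$, both terms of the minimum are optimal up to a constant factor unless $\mathsf{P}=\mathsf{NP}$. We then show that the slack in $t$ is necessary: without it, no polylogarithmic ratio is achievable in polynomial time unless $\mathsf{FPT}=\mathsf{W[1]}$. With no slack, we nevertheless obtain ratio $\Oh(\dm^2)$ in polynomial time for each fixed $\dm$, and ratio $\Oh(\log^2 n)$ in quasi-polynomial time. Finally, size behaves very differently from depth. It is NP-hard to approximate within $2^{\log^{1-\alpha}n}$ for any $\alpha>0$, even when $t=0$ and $\dm\le 6$.
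\end{abstract}

\maketitle

\section{Introduction}

A decision tree classifies an example by comparing a few of its features with thresholds~\cite{cart}. Its depth bounds both the cost of a prediction and the length of the explanation for it, so one looks for shallow trees that fit the data well. Optimal trees are NP-hard to find~\cite{hyafil,ordyniak}. In practice, one chooses between greedy heuristics without a guarantee and exact solvers whose running time is exponential in the depth~\cite{murtree,contree}.

The input is a \textit{classification instance} (\CI) $E$, a set of $n$ positive and negative examples over a set $F$ of integer-valued features. \DTDO asks for a \textit{decision tree} (\DT) of depth at most $d$ with at most $t$ misclassified examples, called \textit{outliers}. \DTSO asks the same with a bound $s$ on the size instead of the depth. The cases $t=0$ are called \DTD and \DTS. Formal definitions are in Section~\ref{S:prelim}.

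The parameterized study of these problems centers on $\dm$, the largest number of features in which a positive and a negative example differ. This parameter plays the role that the arity plays for \HS, which is a special case of all four problems. Gahlawat and Zehavi~\cite{gz} showed that outliers come at a price: \DTDO is W[1]-hard parameterized by $d$ even when $\dm\le3$, and their \textsc{FPT} algorithm is exponential in $t$. On noisy data, however, $t$ is typically a constant fraction of $n$. We therefore ask what can be guaranteed in polynomial time when $t$ is large, and whether $\dm$ governs the approximability of \DTDO as the arity governs that of \HS.

\medskip
\noindent\textbf{Previous Work.}
Ordyniak and Szeider~\cite{ordyniak} introduced $\dm$, and Eiben et al.~\cite{eiben} proved that \DTS and \DTD are \textsc{FPT} parameterized by $s+\dm$ and $d+\dm$, respectively. Further exact algorithms and lower bounds, some of them with outliers, appear in~\cite{kobourov,komusiewicz,gz,harviainen}.

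For $t=0$, a greedy algorithm of Moshkov approximates the depth within $\Oh(\log n)$; see~\cite{moshkov} and also~\cite{cicalese}. It has variants that tolerate a prescribed impurity in every leaf~\cite{moshkov}, but these do not compete with the best tree under a global budget of outliers. Size is hard to approximate when $\dm$ is unbounded~\cite{hancock}. Agnostic learners such as that of Blanc et al.~\cite{blanc} assume the uniform distribution and membership queries. For \HS of arity $\Delta$, the ratios $\Delta$ and $\Oh(\log n)$ are known to survive the introduction of outliers~\cite{gandhi,slavik}. Those arguments use the fact that choosing an element never hurts, whereas a leaf that is right for some examples is wrong for others. We know of no earlier polynomial-time approximation guarantee for \DTDO, and of no ratio depending only on $\dm$ even for \DTD.

\medskip
\noindent\textbf{Our Contribution.}
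Our main result is that, with an arbitrarily small relative slack in $t$, \DTDO is as approximable as \HS.

\begin{restatable}{theorem}{Main}\label{th:main}
There is a deterministic polynomial-time algorithm that, given an instance $(E,d,t)$ of \DTDO and a rational $\eps\in(0,1]$, either correctly reports that it is a No-instance or returns a \DT with at most $(1+\eps)t$ outliers and depth at most
\[
\min\{48\,\dm,\ 4\ln n\}\cdot d/\eps .
\]
\end{restatable}

The degree of the polynomial is an absolute constant, and the domains of the features are unrestricted. For fixed $\eps$, neither term of the minimum can be improved by more than a constant factor unless $\mathsf P=\mathsf{NP}$ (Proposition~\ref{P:HS}). For the logarithmic ratio, we turn every failure of Moshkov's greedy algorithm into a linear inequality on the unknown set of outliers. For the ratio $\Oh(\dm)$, we simulate a fractional \DT level by level, and read a feature only when it has accumulated enough weight.

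Next, we ask for at most $t$ outliers, with no slack. For every fixed $\dm$, and thus on the hard instances of~\cite{gz}, we obtain a constant-factor approximation in the usual sense.

\begin{restatable}{theorem}{Exact}\label{th:exact}
Given a Yes-instance $(E,d,t)$ of \DTDO, one can compute a \DT with at most $t$ outliers and
\begin{enumerate}
\item[(a)] depth at most $18\,\dm^2\, d$, in time $(n|F|)^{\Oh(\dm)}$;
\item[(b)] depth $\Oh(d\log^2 n)$, in time $(n|F|)^{\Oh(\log n)}$.
\end{enumerate}
\end{restatable}

When $\dm$ is unbounded and the time is polynomial, the slack cannot be avoided. This separates \DTDO from \HS with outliers.

\begin{restatable}{theorem}{Slack}\label{th:slack}
There is a constant $c>0$ such that it is W[1]-hard, parameterized by $d$, to distinguish Yes-instances $(E,d,t)$ of \DTDO from instances in which every \DT of depth at most $\max\{d,n^{c/d}\}$ has more than $t$ outliers. This holds even for Boolean features.
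\end{restatable}

The \textsc{FPT} and W[1]-hardness results of~\cite{ordyniak,eiben,gz} hold for size and depth alike. For approximation, the two measures part ways.

\begin{restatable}{theorem}{Size}\label{th:size}
For every $\alpha>0$, it is NP-hard to approximate the minimum size of a \DT without outliers within a factor of $2^{\log^{1-\alpha}n}$, even for Boolean features and $\dm\le6$.
\end{restatable}

\section{Preliminaries}\label{S:prelim}
We write $[k]=\{1,\ldots,k\}$.

\medskip
\noindent\textbf{Classification Problems.}
A \textit{point} is a function $x:F\to\mathbb Z$. A \CI is a finite set $E$ of points, called \textit{examples}, each with a label $\lab(e)\in\{0,1\}$. Label $1$ is \textit{positive} and label $0$ is \textit{negative}. We put $n=|E|$ and assume that both labels occur. For $X\subseteq E$, the sets $X^+$ and $X^-$ consist of its positive and negative examples. The set of values that a feature $f$ takes on $E$ is $D_E(f)$. When all features are Boolean, we identify an example with the set of features on which it equals $1$.

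\medskip
\noindent\textbf{Decision Trees with Outliers.}
A \textit{test} is a pair $(f,\theta)\in F\times\mathbb Z$. Its two \textit{sides} are the points with $x(f)\le\theta$ and the points with $x(f)>\theta$. A \DT is a rooted binary tree with a test at each inner node, one child for each side, and a label at each leaf. Every point $x$ follows a path from the root to a leaf, whose label we denote by $T(x)$. The \textit{size} of $T$ is its number of inner nodes, and its \textit{depth} is the largest number of inner nodes on a root-to-leaf path. An example $e$ is an \textit{outlier} if $T(e)\ne\lab(e)$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\DTDO\\
\textbf{\textsf{Input}}: A \CI $E$ and nonnegative integers $d$ and $t$.\\
\textbf{\textsf{Question}}: Does some \DT of depth at most $d$ have at most $t$ outliers in $E$?
\end{minipage}}
\end{center}

A test that does not split the examples reaching it can be removed. Hence it suffices to compete with trees whose tests $(f,\theta)$ satisfy $\theta\in D_E(f)$, and ``every test'' refers to these at most $n|F|$ tests. For the same reason, and because $d=0$ is trivial, our algorithms assume $1\le d\le n$.

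For $X\subseteq E$, a function $g$ with values in $[0,1]$ defined on $X$, and $b\in\{0,1\}$, let
\begin{align}
\err(g,X)&=\sum_{e\in X}|g(e)-\lab(e)|,\notag\\
\gain_b(g,X)&=\err(b,X)-\err(g,X)=\sum_{e\in X}(2\lab(e)-1)(g(e)-b).\label{eq:gain}
\end{align}
Both are affine in $g$. For a \DT $T$, the number $\err(T,X)$ counts its outliers in $X$.

\medskip
\noindent\textbf{Supports.}
In Sections~\ref{S:main} and~\ref{S:exact}, we translate the features so that one of the examples is the zero point. Let $\supp(x)=\{f\mid x(f)\neq0\}$ and $\kappa=2\dm$. Two examples with the same label each differ in at most $\dm$ features from an example with the other label. This gives the following.

\begin{observation}\label{O:support}
Every $e\in E$ satisfies $|\supp(e)|\le\kappa$.
\end{observation}

A \DT can decide whether $f\in\supp(e)$ with the two tests $(f,-1)$ and $(f,0)$. In the trees that we build, a node reached by no example is made a leaf, so these trees have polynomial size.

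\medskip
\noindent\textbf{Round-or-Cut.}
We use the ellipsoid method in the manner of Carr et al.~\cite{carr}; see~\cite{chakrabarty} for an application to clustering with outliers.

\begin{proposition}[\cite{gls}]\label{P:ellipsoid}
Let $\mathcal I$ be a finite, implicitly given system of rational linear inequalities, with polynomially many variables and a polynomial bound on the encoding length of each inequality. Suppose that a polynomial-time procedure, given a rational vector, either \emph{succeeds} or returns an inequality of $\mathcal I$ that the vector violates. Then, in polynomial time, we can either find a vector on which the procedure succeeds or conclude that $\mathcal I$ has no solution.
\end{proposition}

Indeed, until it first succeeds, the procedure is a separation oracle for $\mathcal I$.

\medskip
\noindent\textbf{Hitting Set and Monotone Formulas.}
Given a family of nonempty sets, take these sets as negative examples and $\emptyset$ as the only positive example. The minimum depth of a \DT without outliers is then the minimum size of a hitting set, and $\dm$ is the arity~\cite{ordyniak}. The inapproximability of \HS thus gives the following.

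\begin{proposition}[\cite{ordyniak,dgkr,ds}]\label{P:HS}
Let $\alpha>0$. It is NP-hard to approximate the minimum depth of a \DT without outliers within $(1-\alpha)\ln n$, and, for every fixed $\dm\ge3$, within $\dm-1-\alpha$.
\end{proposition}

Since $t=0$ here, these bounds hold regardless of any multiplicative slack in $t$. For a formula $\Phi$ built from variables by AND and OR gates, let $\opt(\Phi)$ be the least number of true variables in a satisfying assignment.

\begin{proposition}[\cite{safra}]\label{P:MMSA}
For every $\alpha>0$, it is NP-hard to approximate $\opt(\Phi)$ within $2^{\log^{1-\alpha}|\Phi|}$.
\end{proposition}

\section{Approximation Algorithms for \DTDO}\label{S:main}
In this section, we prove Theorem~\ref{th:main}. Let $\gamma=\eps/(1+\eps)$, so that
\[
\frac1{1-\gamma}=1+\eps\qquad\text{and}\qquad 2\le\frac1\gamma\le\frac2\eps .
\]
Both algorithms have a variable $u_e$ for every example $e$, subject to
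\begin{equation}\label{eq:u}
0\le u_e\le1,\qquad \sum_{e\in E}u_e\le t.
\end{equation}
A \DT $T$ defines the values $u_e=|T(e)-\lab(e)|$.

\subsection{A Logarithmic Ratio.}
A \textit{pair} of $X\subseteq E$ is an element of $X^+\times X^-$, and $P(X)=|X^+||X^-|$ is the number of pairs. We call $X$ \textit{stuck} if $P(X)>0$ and every test has a side that contains more than $(1-\gamma/d)P(X)$ pairs of $X$. Here a side contains a pair if it contains both of its members.

\begin{lemma}\label{L:stuck}
If $X$ is stuck, then the vector $u$ of every \DT of depth at most $d$ satisfies
\begin{equation}\label{eq:stuck}
\sum_{(p,q)\in X^+\times X^-}(u_p+u_q)\ \ge\ (1-\gamma)P(X).
\end{equation}
\end{lemma}
\begin{proof}
Walk down from the root, always taking a side that contains more than $(1-\gamma/d)P(X)$ pairs of the whole set $X$. Each step excludes fewer than $\gamma P(X)/d$ pairs. Hence at least $(1-\gamma)P(X)$ pairs reach the final leaf with both members. Each of these pairs includes an outlier.
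\end{proof}

\begin{lemma}\label{L:log}
In polynomial time, we can either report a No-instance or find a \DT with at most $(1+\eps)t$ outliers and depth at most $4d\ln n/\eps$.
\end{lemma}
\begin{proof}
Let $\mathcal I$ consist of \eqref{eq:u} and of \eqref{eq:stuck} for all stuck sets. By Lemma~\ref{L:stuck}, $\mathcal I$ has a solution on every Yes-instance. We describe a procedure for Proposition~\ref{P:ellipsoid}. It checks \eqref{eq:u} directly, so let $u$ satisfy \eqref{eq:u}.

Form the bipartite graph in which $p\in E^+$ and $q\in E^-$ are adjacent if $u_p+u_q\ge1-\gamma$. Every matching in it has at most $t/(1-\gamma)$ edges. By K\H{o}nig's theorem, we can compute a vertex cover $O$ with $|O|\le(1+\eps)t$. Every pair $(p,q)$ of $E\setminus O$ satisfies $u_p+u_q<1-\gamma$.

Now grow a \DT for $E\setminus O$ from the root. Let $X$ be the set of examples of $E\setminus O$ at the current node. If $P(X)=0$, make a leaf that is correct on $X$. If $X$ is stuck, stop and return \eqref{eq:stuck}, which $u$ violates. Otherwise, choose a test with at most $(1-\gamma/d)P(X)$ pairs on each side, and continue on both sides. Each chosen test splits $X$ properly, so this takes polynomial time.

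The procedure succeeds if it meets no stuck set. All outliers then lie in $O$. If an inner node has $j$ proper ancestors, then $(1-\gamma/d)^j\, n^2/4\ge1$. So the depth is at most $1+(d/\gamma)\ln(n^2/4)\le (2d/\gamma)\ln n\le 4d\ln n/\eps$.
\end{proof}

\subsection{A Ratio Linear in $\dm$.}
A \textit{trace} is a point obtained from an example by setting some of its features to zero. By Observation~\ref{O:support}, there are at most $2^\kappa n$ traces. Our tree will use a trace as its current guess of the example that it is reading.

\medskip
\noindent\textbf{The relaxation.}
In addition to $u$, we use the following variables, all restricted to $[0,1]$. We list them together with the values defined by a \DT $T$ of depth at most $d$.
\begin{itemize}
\item $\ell_x$, for every trace $x$. Its value is $T(x)$.
\item $y_{x,i,f}$, for every trace $x$, $i\in[d]$ and $f\in F$. It indicates that the path of $x$ has an $i$-th test and that this test is on $f$.
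\item $z_{f,\theta}$, for every $f\in F$ and $\theta\in D_E(f)$. It indicates that $(f,\theta)$ occurs in $T$.
\end{itemize}
These values satisfy
\begin{equation}\label{eq:basic}
\sum_{f\in F}y_{x,i,f}\le1\quad\text{for all $x$ and $i$},\qquad\qquad \sum_{f,\theta}z_{f,\theta}\le2^d .
\end{equation}
For a nonempty set $I\subseteq D_E(f)$, let $z(f,I)$ be the sum of $z_{f,\theta}$ over $\min I\le\theta<\max I$.

A \textit{history} $H$ of an example $e$ consists of a set $I_f\subseteq D_E(f)$ containing $e(f)$ for each $f\in\supp(e)$, and of traces $x_1,\ldots,x_{d+1}$ such that
\[
\supp(x_1)\subseteq\cdots\subseteq\supp(x_{d+1})\subseteq\supp(e),
\qquad x_i(f)\in I_f\ \text{ for all } f\in\supp(x_i).
\]
Its \textit{charge} is the linear expression
\[
\ch(H)=\sum_{f\in\supp(e)}\Bigl(z(f,I_f)+\sum_{i\in[d]:\ f\notin\supp(x_{i+1})}y_{x_i,i,f}\Bigr).
\]
The trace $x_i$ is charged only for the $i$-th test on its path. Thus the simulation need not start again from the root when the guess changes, which would cost another factor of $\dm$.

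\begin{lemma}\label{L:history}
For every history $H$ of an example $e$, the values defined by a \DT $T$ of depth at most $d$ satisfy
\begin{equation}\label{eq:history}
|\ell_{x_{d+1}}-\lab(e)|\ \le\ u_e+\ch(H).
\end{equation}
\end{lemma}
\begin{proof}
The charge is a nonnegative integer, so we may assume that it is $0$. It then suffices to show that $T(x_{d+1})=T(e)$.

Call a feature $f$ \textit{$i$-safe} if $f\notin\supp(e)$ or $f\in\supp(x_i)$. Every test of $T$ on an $i$-safe feature sends $e$ and $x_i$ to the same side. In the first case both values are zero. In the second case both lie in $I_f$, and $z(f,I_f)=0$. Also, an $i$-safe feature is $(i+1)$-safe.

We show by induction on $i$ that all tests in the first $i-1$ positions of the path of $e$ are on $i$-safe features. This is vacuous for $i=1$. If it holds for some $i\le d$, then $x_i$ follows $e$ through these tests. Suppose that the path of $e$ has an $i$-th test, on a feature $f$. This is also the $i$-th test on the path of $x_i$, so $y_{x_i,i,f}=1$. Since the charge is $0$, the feature $f$ is $(i+1)$-safe. This completes the induction. For $i=d+1$, we conclude that $x_{d+1}$ and $e$ reach the same leaf.
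\end{proof}

Let $\mathcal I$ consist of the bounds on the variables, \eqref{eq:u}, \eqref{eq:basic}, and \eqref{eq:history} for all histories. The left side of \eqref{eq:history} is either $\ell_{x_{d+1}}$ or $1-\ell_{x_{d+1}}$, so the system is linear.

\medskip
\noindent\textbf{Construction.}
Let $(u,\ell,y,z)$ satisfy the bounds, \eqref{eq:u} and \eqref{eq:basic}. Put $\eta=\gamma/(4\kappa)$ and $Z_f=\sum_\theta z_{f,\theta}$.

For each feature $f$, scan $D_E(f)\setminus\{0\}$ in increasing order and cut it greedily into maximal runs $I$ with $z(f,I)\le\eta$. We call these runs \textit{bins}. If $I$ and $I'$ are consecutive bins, then the thresholds $\theta$ with $\min I\le\theta<\min I'$ have total weight more than $\eta$. So $f$ has at most $1+Z_f/\eta$ bins. To \textit{probe} $f$ means to decide whether $e(f)=0$ and, if it is not, to find the bin of $e(f)$ by binary search.

We define a \DT $T'$ by describing how it reads an example. At any node, let $A$ be the set of features that have been probed and found to be nonzero. The \textit{current trace} is obtained from the first example that reaches the node, in a fixed order of $E$, by setting all features outside $A$ to zero. Each feature has a counter, initially $0$. For $i=1,\ldots,d$, the tree performs the following round.
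\begin{enumerate}
\item Let $x_i$ be the current trace. For every $f$, add $y_{x_i,i,f}$ to the counter of $f$.
\item Probe every feature whose counter is at least $\eta$ and that has not been probed yet.
\end{enumerate}
After round $d$, let $x_{d+1}$ be the current trace, and make a leaf with the majority label of the examples that reach it. The traces and the counters depend only on the current node, so $T'$ is indeed a \DT.

\begin{lemma}\label{L:depth}
The depth of $T'$ is at most $48\,\dm\, d/\eps$.
\end{lemma}
\begin{proof}
By \eqref{eq:basic}, the counters on any path sum to at most $d$. So at most $d/\eta$ features are probed, and comparing them with zero takes at most $2d/\eta=8\kappa d/\gamma$ tests. Binary search is used on a set $A$ of at most $\kappa$ features. By concavity of the logarithm, it takes at most
\[
\sum_{f\in A}\bigl\lceil\log_2(1+Z_f/\eta)\bigr\rceil
\le\kappa+\kappa\log_2\Bigl(1+\frac{2^d}{\kappa\eta}\Bigr)
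\le\kappa\bigl(d+4+\log_2(1/\gamma)\bigr)\le\frac{4\kappa d}{\gamma}
\]
tests. The total is at most $12\kappa d/\gamma\le48\,\dm\, d/\eps$.
\end{proof}

For an example $e$, let $H_e$ consist of the bins that contain its nonzero values and of the traces $x_1,\ldots,x_{d+1}$ along its path in $T'$. The support of $x_i$ is the set of features of $\supp(e)$ probed before round $i$, and on these features $x_i$ lies in the same bins as $e$. Hence $H_e$ is a history of $e$.

\begin{lemma}\label{L:outliers}
If \eqref{eq:history} holds for $H_e$ for every $e\in E$, then $T'$ has at most $(1+\eps)t$ outliers.
\end{lemma}
\begin{proof}
Let $f\in\supp(e)$. We have $f\notin\supp(x_{i+1})$ exactly when $f$ is still unprobed after round $i$. The sum of $y_{x_i,i,f}$ over these rounds is a value of the counter of $f$ that did not trigger a probe, so it is less than $\eta$. Since also $z(f,I_f)\le\eta$, we get $\ch(H_e)\le2\kappa\eta=\gamma/2$.

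A positive example $p$ and a negative example $q$ in the same leaf have the same final trace $x$. By \eqref{eq:history}, $1-\ell_x\le u_p+\gamma/2$ and $\ell_x\le u_q+\gamma/2$. Thus $u_p+u_q\ge1-\gamma$.

A leaf reached by a set $X$ has $\min\{|X^+|,|X^-|\}$ outliers, and $X$ has that many disjoint pairs. So the leaf has at most $\sum_{e\in X}u_e/(1-\gamma)$ outliers. Summing over the leaves gives at most $t/(1-\gamma)=(1+\eps)t$.
\end{proof}

We can now combine the two algorithms.

\Main*
\begin{proof}
If $4\ln n\le48\,\dm$, apply Lemma~\ref{L:log}. Otherwise $2^\kappa\le n$, and the system $\mathcal I$ of this subsection has polynomially many variables. By Lemma~\ref{L:history}, it has a solution on every Yes-instance.

Given a vector, check the bounds, \eqref{eq:u} and \eqref{eq:basic}. Then build $T'$ and check \eqref{eq:history} for the $n$ histories $H_e$. If a check fails, return the violated inequality. Otherwise succeed, in which case $T'$ is as required by Lemmas~\ref{L:depth} and~\ref{L:outliers}. Proposition~\ref{P:ellipsoid} completes the proof.
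\end{proof}

\section{Algorithms for \DTDO without Slack}\label{S:exact}
Both algorithms in this section rest on the following decomposition.

\begin{observation}\label{O:decompose}
Let $\pi$ be a path from the root of a \DT $T$ to a leaf with label $b$, and partition the inner nodes of $\pi$ into groups. For a group $j$, obtain $T_j$ from $T$ by replacing every subtree that hangs off $\pi$ at a node outside the group by a leaf labeled $b$. Then $T_j$ is no deeper than $T$, and $T_j(e)=b$ unless $e$ leaves $\pi$ at a node of group $j$. Consequently, $T(e)-b=\sum_j(T_j(e)-b)$.
\end{observation}

\subsection{Constant $\dm$.}
\noindent\textbf{Construction.}
A \textit{state} is a pair $(A,Y)$ with $\emptyset\ne Y\subseteq E$ and $A\subseteq\supp(e)$ for all $e\in Y$. In particular, $|A|\le\kappa$. Let $Y_f=\{e\in Y\mid e(f)\ne0\}$. A feature $f$ is \textit{live} if $f\notin A$ and $Y_f\ne\emptyset$. An \textit{$f$-partition} divides $Y_f$ into at most $2^d$ nonempty classes according to consecutive intervals of values of $f$.

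We define polytopes by downward induction on $|A|$. For a live feature $f$, let $\cL(A,Y,f)\subseteq[0,1]^{Y_f}$ be the convex hull of the union of the products
\[
\cK(A\cup\{f\},Y^1)\times\cdots\times\cK(A\cup\{f\},Y^r)
\]
over all $f$-partitions $(Y^1,\ldots,Y^r)$. For $b\in\{0,1\}$, let $\cK^b(A,Y)$ consist of the vectors $g\in[0,1]^Y$ with the following two properties.
\begin{enumerate}
\item[(i)] For every live $f$, the restriction of $g$ to $Y_f$ lies in $\cL(A,Y,f)$.
\item[(ii)] There are $y_f\in[0,1]$ and $g_f\in\cL(A,Y,f)$ for the live features $f$ such that $\sum_fy_f\le d$ and
\[
g(e)-b=\sum_{f\in\supp(e)\setminus A}y_f\,(g_f(e)-b)\qquad\text{for all }e\in Y.
\]
\end{enumerate}
Finally, $\cK(A,Y)$ is the convex hull of $\cK^0(A,Y)\cup\cK^1(A,Y)$. If no feature is live, which is the case when $|A|=\kappa$, then $\cK^b(A,Y)$ contains only the constant vector $b$.

\begin{lemma}\label{L:contains}
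Let $T$ be a \DT of depth at most $d$ that tests no feature of $A$. Then $T|_{Y_f}\in\cL(A,Y,f)$ for every live $f$, and $T|_Y\in\cK(A,Y)$.
\end{lemma}
\begin{proof}
We use downward induction on $|A|$. The fewer than $2^d$ thresholds that $T$ uses on $f$ define an $f$-partition. On each class, $T$ agrees with a \DT of depth at most $d$ that tests no feature of $A\cup\{f\}$. The induction hypothesis gives the first statement, and with it (i).

For (ii), apply Observation~\ref{O:decompose} to the path of the zero point, with the nodes grouped by their features. An example $e$ can leave this path only at a feature of $\supp(e)\setminus A$. If a live feature $f$ occurs on the path, let $y_f=1$ and $g_f=T_f|_{Y_f}$. Otherwise, let $y_f=0$ and $g_f=b$. The first statement, applied to $T_f$ or to a single leaf, shows that $g_f\in\cL(A,Y,f)$.
\end{proof}

\begin{lemma}\label{L:formulation}
Each of these polytopes is the projection of a linear system that can be written down in time $(n|F|)^{\Oh(\kappa)}$.
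\end{lemma}
\begin{proof}
We use the homogenization of Balas~\cite{balas}. Let a nonempty polytope $Q$ be a projection of $\{w\mid Mw\le a,\ 0\le w\le1\}$. For a variable $y\ge0$, membership in $yQ$ is then expressed by $Mw\le ya$ and $0\le w\le y$. This makes (ii) linear in $y_f$ and $h_f=y_fg_f$. It also expresses the convex hull of $\cK^0$ and $\cK^1$.

The $f$-partitions are the source-to-sink paths of an acyclic digraph with $\Oh(n^3)$ arcs, where an arc specifies a class and its position in the partition. Take a unit flow $\varphi$ in this digraph. For each arc $a$ with class $Y^a$, take a vector $h_a\in\varphi_a\cK(A\cup\{f\},Y^a)$, and let $g(e)=\sum_{a:\,e\in Y^a}h_a(e)$. Decomposing $\varphi$ into paths shows that these vectors $g$ form exactly $\cL(A,Y,f)$.

Each of the at most $\kappa+1$ levels multiplies the size of the system by a polynomial in $n|F|$.
\end{proof}

The next lemma rounds a vector of $\cK(A,Y)$ without increasing its error. Features with large $y_f$ are all read. Among the others, we read the $\kappa d$ most profitable ones. This compensates for the fact that up to $\kappa$ of them may compete for the same example.

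\begin{lemma}\label{L:round}
Given a state $(A,Y)$ and $X\subseteq Y$, we can compute in time $(n|F|)^{\Oh(\kappa)}$ a \DT $T$ of depth at most $(\kappa-|A|)(4\kappa+1)d$ such that $\err(T,X)\le\err(g,X)$ for all $g\in\cK(A,Y)$.
\end{lemma}
\begin{proof}
We use downward induction on $|A|$. If no feature is live, the better of the two leaves suffices. Otherwise $|A|<\kappa$, and the induction hypothesis has the following consequence.
\begin{quote}
$(*)$ For a live $f$ and $Z\subseteq Y_f$, we can compute a \DT $T_{f,Z}$ of depth at most $d+(\kappa-|A|-1)(4\kappa+1)d$ such that $\err(T_{f,Z},Z)\le\err(g,Z)$ for all $g\in\cL(A,Y,f)$.
\end{quote}
Indeed, the minimum of $\err(\cdot,Z)$ over $\cL(A,Y,f)$ is attained on the product for a single $f$-partition. We find this partition by solving a linear program for each possible class and computing a shortest path in the digraph above. The tree $T_{f,Z}$ identifies the class by binary search, with at most $d$ tests, and continues with the tree given by the induction hypothesis.

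Now compute a minimizer $g$ of $\err(\cdot,X)$ over $\cK(A,Y)$ that lies in some $\cK^b(A,Y)$, together with $y_f$ and $g_f$ as in (ii). Call a live feature \textit{heavy} if $y_f>1/\kappa$, and \textit{light} otherwise. There are at most $\kappa d$ heavy features. Let $R$ be the set of examples of $X$ that are zero on all heavy features. For a light $f$, let $G_f=\gain_b(g_f,R\cap Y_f)$. Among the light features with $G_f>0$, let $S$ consist of the $\kappa d$ with the largest values, or of all of them if there are fewer. The numbers $\kappa y_f$ for light $f$ lie in $[0,1]$ and sum to at most $\kappa d$. Hence, by \eqref{eq:gain} and (ii),
\begin{equation}\label{eq:light}
\gain_b(g,R)=\sum_{f\text{ light}}y_fG_f\le\frac1\kappa\sum_{f\in S}G_f .
\end{equation}

The tree $T$ first determines which heavy features and which features of $S$ are nonzero. This takes at most $4\kappa d$ tests and divides $X$ into cells. Consider a nonempty cell $Z$.
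\begin{enumerate}
\item Some heavy feature $f$ is nonzero on $Z$. We continue with $T_{f,Z}$. By (i) and $(*)$, we have $\err(T,Z)\le\err(g,Z)$.
\item Otherwise $Z\subseteq R$. Let $B$ be the set of features of $S$ that are nonzero on $Z$, so that $|B|\le\kappa$. We continue with the best of the leaf $b$ and the trees $T_{f,Z}$ for $f\in B$. By $(*)$, $\gain_b(T,Z)$ is nonnegative and is at least $\gain_b(g_f,Z)$ for each $f\in B$. Therefore
\[
\gain_b(T,Z)\ge\frac1\kappa\sum_{f\in B}\gain_b(g_f,Z).
\]
\end{enumerate}
For each $f\in S$, the cells of the second kind on which $f$ is nonzero partition $R\cap Y_f$. Summing over all cells of the second kind and using \eqref{eq:light}, we obtain
\[
\gain_b(T,R)\ge\frac1\kappa\sum_{f\in S}G_f\ge\gain_b(g,R).
\]
Together with the cells of the first kind, this gives $\err(T,X)\le\err(g,X)$.

The depth is as claimed. Each call solves polynomially many of the linear programs of Lemma~\ref{L:formulation} and makes polynomially many recursive calls, and the recursion has depth at most $\kappa$.
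\end{proof}

\subsection{Arbitrary $\dm$.}
Here we use the recursive greedy method known from directed Steiner trees~\cite{charikar}. Let $r=\lfloor d\ln n\rfloor+1$.

\begin{lemma}\label{L:quasi}
Given a nonempty $X\subseteq E$, we can compute in time $(n|F|)^{\Oh(\log n)}$ a \DT of depth at most $r\log_2|X|$ that has no more outliers in $X$ than any \DT of depth at most $d$.
\end{lemma}
\begin{proof}
Sets with at most one example need only a leaf. Otherwise, designate for every test a \textit{small side}, which contains at most $|X|/2$ examples of $X$. For each $b\in\{0,1\}$, start with $R_0=X$ and do the following for $i=0,\ldots,r-1$. For every test, solve recursively the part of $R_i$ on its small side. Choose the test for which the resulting tree has the largest $\gain_b$ on that part, attach this tree to the small side, and continue on the other side with the remaining examples $R_{i+1}$. End with a leaf labeled $b$, and return the better of the two trees. The bounds on depth and time follow because the recursion has depth at most $\log_2|X|$.

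Let $T^*$ be a best \DT of depth at most $d$ for $X$. Let $\pi$ be its path that never takes a small side, and consider the run in which $b$ is the label at the end of $\pi$. Put $G_i=\gain_b(T^*,R_i)$, and let $\Delta_i$ be $G_0$ minus the gain collected in the first $i$ steps. Note that $0\le\Delta_0\le n$.

By induction, each step gains at least as much as $T^*$ does on the removed examples. So $\Delta_i\le G_i$. Apply Observation~\ref{O:decompose} to $T^*$ and $\pi$, with one group for each node. It writes $G_i$ as a sum of at most $d$ terms, each of which is the gain of a \DT of depth at most $d$ on the part of $R_i$ on some small side. The gain of every step is nonnegative, so step $i$ gains at least $G_i/d\ge\Delta_i/d$. Thus $\Delta_r\le(1-1/d)^r\,n<1$. Since $\Delta_r$ is an integer, the total gain is at least $G_0$.
\end{proof}

\Exact*
\begin{proof}
For (a), Lemma~\ref{L:contains} shows that $\cK(\emptyset,E)$ contains a vector $g$ with $\err(g,E)\le t$. Lemma~\ref{L:round} then gives a \DT with at most $t$ outliers and depth at most $\kappa(4\kappa+1)d\le18\,\dm^2\,d$. Part (b) is Lemma~\ref{L:quasi} with $X=E$.
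\end{proof}

\section{Hardness for \DTDO and \DTSO}\label{S:hard}

\subsection{Inapproximability of Depth without Slack.}
We reduce from \textsc{Multicolored Clique}, which is W[1]-hard parameterized by $k$~\cite{book}. The input is a $k$-partite graph $G$ with parts $V_1,\ldots,V_k$, each of size at most $N$, and the question is whether $G$ has a $k$-clique. We may assume that $k\ge3$, that $N\ge k^k$, and that $G$ has an edge. We build an instance in which a shallow leaf can have a positive majority only by selecting a clique.

\medskip
\noindent\textbf{Construction.}
Let $D=\lceil N^{1/k}\rceil\ge k$ and $C=\binom k2$. Choose a prime $q$ with $C(2D+1)<q\le2C(2D+1)$, and let $m\ge1$ be minimal with $q^m\ge N$. After adding isolated vertices, identify each part with a copy of $\mathbb F_q^m$. Let $\mathcal H$ be the vector space of all functions $\phi:V(G)\to\mathbb F_q$ of the form
\[
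\phi(w)=\langle a,w\rangle+c_l\quad\text{for } w\in V_l,\qquad\text{where } a\in\mathbb F_q^m\text{ and } c_1,\ldots,c_k\in\mathbb F_q .
\]

\begin{observation}\label{O:hash}
If we prescribe the value at one vertex of each part, exactly $q^m$ functions of $\mathcal H$ remain. Their values at any other vertex are equidistributed over $\mathbb F_q$.
\end{observation}

Indeed, each $a$ determines $c_1,\ldots,c_k$, and $\langle a,w-w'\rangle$ is equidistributed when $w\neq w'$.

The \textit{main features} are the triples $(w,\alpha,\beta)\in V(G)\times\mathbb F_q^2$. For an edge $uv$ between $V_i$ and $V_j$, let $W_{uv}=\{u,v\}\cup\bigcup_{l\ne i,j}V_l$. For every edge $uv$ and all $\phi,\psi\in\mathcal H$, we add the positive example
\[
p(uv,\phi,\psi)=\{(w,\phi(w),\psi(w))\mid w\in W_{uv}\}.
\]
These examples are distinct, because $W_{uv}$ contains a whole part and meets every part. There are three types of negative examples.
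\begin{enumerate}
\item For every positive example $p$ and $l\in[k]$, take $D+1$ copies of the set obtained from $p$ by deleting all features $(w,\alpha,\beta)$ with $w\in V_l$.
\item For every edge $uv$, \textit{slope} $\sigma\in\{0,\ldots,2D\}$ and $\chi\in\mathcal H$, take $q^{m-1}$ copies of
\[
\Lambda(uv,\sigma,\chi)=\{(w,\alpha,\sigma\alpha+\chi(w))\mid w\in W_{uv},\ \alpha\in\mathbb F_q\}.
\]
\item For all $\phi,\psi\in\mathcal H$, take $C-1$ copies of $\{(w,\phi(w),\psi(w))\mid w\in V(G)\}$.
\end{enumerate}
Each negative example also receives a \textit{private feature} that no other example has, so all examples are distinct. Finally, let $d=k$ and $t=|E^+|-1$.

\begin{lemma}\label{L:yes}
If $G$ has a $k$-clique, then $(E,d,t)$ is a Yes-instance.
\end{lemma}
\begin{proof}
Let $v_1,\ldots,v_k$ be a clique. Consider the \DT of depth $k$ that answers positively exactly when all features $(v_l,0,0)$ are present. By Observation~\ref{O:hash}, its positive leaf receives $Cq^{2m}$ positive examples. It receives no examples of type~1, exactly $C(2D+1)q^{2m-1}<q^{2m}$ of type~2, and $(C-1)q^{2m}$ of type~3. So this leaf has more positive than negative examples, and the tree has fewer than $|E^+|$ outliers.
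\end{proof}

\begin{lemma}\label{L:no}
If $G$ has no $k$-clique, then every \DT of depth at most $D$ has at least $|E^+|$ outliers.
\end{lemma}
\begin{proof}
It suffices to show that a leaf reached by $\rho\ge1$ positive examples is reached by at least $\rho$ negative ones. The path to the leaf \textit{requires} some features and \textit{forbids} at most $D$ others. As $\rho\ge1$, the required features are main features on distinct vertices. Forbidden private features exclude at most $D$ negative examples. We therefore disregard private features and find $\rho+D$ negative examples that meet the remaining conditions.

Suppose first that no feature is required on some part $V_l$. Then the examples of type~1 obtained from our $\rho$ positive examples and this $l$ meet the conditions. There are $(D+1)\rho\ge\rho+D$ of them. So assume that a feature is required on every part.

Let $r$ be the number of $\phi\in\mathcal H$ with $\phi(w)=\alpha$ for all required features $(w,\alpha,\beta)$. Consider a positive example $p=p(uv,\phi,\psi)$ in the leaf. For every slope $\sigma$, the set $\Lambda(uv,\sigma,\psi-\sigma\phi)$ contains $p$, and hence all required features. It contains a forbidden feature $(w,\alpha,\beta)$ only if $w\in W_{uv}$ and
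\[
\beta-\psi(w)=\sigma\,(\alpha-\phi(w)).
\]
Since $(w,\alpha,\beta)\notin p$, this holds for at most one slope. So at least $D+1$ slopes give a set that meets the conditions. Conversely, a triple $(uv,\sigma,\chi)$ arises from at most $r$ positive examples in the leaf, because $\phi$ determines $\psi=\chi+\sigma\phi$. Thus the number of examples of type~2 that meet the conditions is at least
\begin{equation}\label{eq:type2}
(D+1)\,\rho\, q^{m-1}/r .
\end{equation}
If two features are required on some part, then $r\le q^{m-1}$ by Observation~\ref{O:hash}, and we are done.

It remains to consider the case where exactly one feature is required on each part, on the vertices $v_1,\ldots,v_k$. Then $r=q^m$. Every positive example in the leaf comes from an edge between two of these vertices. They do not form a clique, so $\rho\le M:=(C-1)q^{2m}$. Exactly $M$ examples of type~3 have all required features. A forbidden feature on one of $v_1,\ldots,v_k$ excludes none of them. By Observation~\ref{O:hash}, any other forbidden main feature excludes a $1/q^2$ fraction of them. Together with \eqref{eq:type2}, the number of negative examples that meet the conditions exceeds $\rho$ by at least
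\[
M\Bigl(1-\frac D{q^2}\Bigr)-\rho\Bigl(1-\frac{D+1}q\Bigr)
\ \ge\ M\Bigl(\frac{D+1}q-\frac D{q^2}\Bigr)\ \ge\ \frac{MD}q\ \ge\ D.\qedhere
\]
\end{proof}

\Slack*
\begin{proof}
We have $q\le3D^3\le D^4$ and $D\le N^{2/k}$, so $q^k\le N^8$. Also $|\mathcal H|=q^{m+k}\le Nq^{k+1}$. Hence the construction takes time $N^{\Oh(1)}$, and $n\le N^{1/c}$ for an absolute constant $c>0$. It follows that $D\ge\max\{d,n^{c/d}\}$. Lemmas~\ref{L:yes} and~\ref{L:no} complete the proof.
\end{proof}

Once $n$ exceeds a computable function of $d$, the bound $n^{c/d}$ exceeds $d$ times any fixed power of $\log n$. Smaller instances can be solved by brute force in \textsc{FPT} time. So a polynomial-time algorithm with a polylogarithmic ratio and no slack would imply $\mathsf{FPT}=\mathsf{W[1]}$.

\subsection{Inapproximability of Size for Constant $\dm$.}
Let $\Phi$ be a formula as in Proposition~\ref{P:MMSA}. We may assume that every gate has two distinct inputs and that the output is a gate $o$. We encode the evaluation of $\Phi$ in the order of the tests on the path of $\emptyset$. The output is fed back to the inputs, as in Chen's hardness proof for target set selection~\cite{chen}.

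\medskip
\noindent\textbf{Construction.}
We define a set of \textit{units}. Each unit has a sign and some \textit{clauses}, where a clause is a set of one or two units of the opposite sign.
\begin{itemize}
\item The $i$-th variable has a positive \textit{source} $a_i$ without clauses, and a negative \textit{input} $v_i$ with the clause $\{a_i,o\}$.
\item Every connection from a gate $g$ to another gate is a negative \textit{wire} with the clause $\{g\}$.
\item Every gate is positive. Let $h$ and $h'$ be the inputs or wires that enter it. An AND gate has the clauses $\{h\}$ and $\{h'\}$, and an OR gate has the clause $\{h,h'\}$.
\end{itemize}
Let $m$ be the number of units, $K=2m^2$ and $M=mK$. Each source owns $M$ Boolean features, and every other unit owns $K$.

The example $\emptyset$ is positive. For every unit $g$ other than a source and every feature $f$ of $g$, we add the example $\{f\}$ with the sign of $g$. For every clause $Q$ of $g$, we also add, with the opposite sign, all sets that consist of $f$ and one feature of each unit of $Q$.

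No set receives both labels. A set of size two is positive if it comes from a wire and the gate that it leaves, and negative otherwise. A set of size three is positive exactly when it involves a source. Every example has at most three features, so $\dm\le6$. Moreover, $n$ is polynomial in $|\Phi|$.

\begin{lemma}\label{L:sizeUpper}
Some \DT of size at most $2M\opt(\Phi)$ has no outliers.
\end{lemma}
\begin{proof}
Fix an optimal assignment. List first the sources of the true variables. Next list the inputs, wires and gates that evaluate to true, in the order of evaluation; these include $o$. Then list the remaining inputs, wires and gates, again in the order of evaluation. Every unit other than a source is listed, and each of its clauses contains an earlier unit.

Test the features of the listed units in this order. Answer with the sign of the first unit that owns a feature of the example, and answer positively if there is none. This is correct for $\emptyset$ and for the singletons. For an example made from a clause $Q$, the first such unit lies in $Q$, so the answer is again correct. The size is at most $M\opt(\Phi)+mK\le2M\opt(\Phi)$.
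\end{proof}

\begin{lemma}\label{L:sizeLower}
Every \DT $T$ without outliers has size at least $M\opt(\Phi)/2$.
\end{lemma}
\begin{proof}
We may assume that all thresholds are $0$. Since $K^2/4=mM/2\ge M\opt(\Phi)/2$, we may also assume that $T$ has size less than $K^2/4$. Walk along the path of $\emptyset$, and say that a unit \textit{fires} at the moment when half of its features have been tested.

We claim that when a unit $g$ fires, each clause $Q$ of $g$ contains a unit that has already fired. Suppose not. For $h\in Q$, let $U_h$ be the set of features of $h$ that are untested at this moment, so that $|U_h|\ge K/2$. Let $f$ be one of the $K/2$ tested features of $g$. At the first test on $f$, the example $\{f\}$ leaves the path and enters a subtree. So does every example that consists of $f$ and one feature of each $U_h$, and these examples have the opposite label. Hence, inside the subtree, the path of $\{f\}$ tests all of $U_h$ for some $h\in Q$. This gives $K/2$ disjoint subtrees with at least $K/2$ tests each, a contradiction.

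Every input fires, since its singletons are negative and $\emptyset$ is positive. Set a variable to true if its source fires. If $o$ never fires, then by the claim all sources fire, and $\Phi$ is satisfied. If $o$ fires, then by the claim and induction on time, every input, wire and gate that fires no later than $o$ evaluates to true. So $\Phi$ is satisfied in this case too. Thus at least $\opt(\Phi)$ sources fire, and each accounts for $M/2$ tests.
\end{proof}

\Size*
\begin{proof}
By Lemmas~\ref{L:sizeUpper} and~\ref{L:sizeLower}, approximating the size within $2^{\log^{1-\alpha}n}$ approximates $\opt(\Phi)$ within $4\cdot2^{\log^{1-\alpha}n}$. We may assume $\alpha<1$. As $n$ is polynomial in $|\Phi|$, this factor is at most $2^{\log^{1-\alpha/2}|\Phi|}$ for all large $\Phi$. The theorem follows from Proposition~\ref{P:MMSA}.
\end{proof}

\section{Conclusion}
We showed that a large number of outliers is no obstacle to learning decision trees of approximately minimum depth. With any fixed relative slack in $t$, \DTDO has the same polynomial-time approximability as \HS, up to constant factors, in terms of both $\dm$ and $n$. The slack is needed in general, but a constant ratio is possible without it when $\dm$ is constant. Unless $\mathsf P=\mathsf{NP}$, none of these polynomial-time guarantees carries over to \DTSO.

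Without slack, a gap remains between Proposition~\ref{P:HS} and Theorem~\ref{th:exact}. The second factor of $\dm$ arises because the rounding in Lemma~\ref{L:round} starts afresh in every cell.

\begin{question}
For fixed $\dm$, can a \DT with at most $t$ outliers and depth $\Oh(\dm\cdot d)$ be computed in polynomial time on every Yes-instance of \DTDO?
\end{question}

We have not optimized the constants, and the use of the ellipsoid method makes Theorem~\ref{th:main} a theoretical result for now. The inequalities \eqref{eq:stuck} hold for every tree of depth at most $d$ and are cheap to generate. It would be interesting to see whether they give useful lower bounds in exact solvers.

\end{document}
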